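# SHARP BLOCK LENGTH CONDITIONS FOR STATIONARY BOOTSTRAP EMPIRICAL PROCESSES OF ASSOCIATED SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study almost sure weak convergence of the stationary bootstrap empirical process, with mean block length $1/p_n\to\infty$, for stationary associated sequences with a continuous distribution function $F$. Suppose that the tail sums of the covariances of indicators are uniformly $O(m^{-\gamma})$ and that those of $c_k=\operatorname{Cov}(F(X_0),F(X_k))$ are $O(m^{-\beta})$, where $\gamma,\beta>0$. Put $\mu=\max\{2\gamma,\beta\}$. For $p_n=n^{-\varrho}$, $0<\varrho<1$, convergence holds for all such sequences if and only if $\varrho(2-\mu)<1$. If in addition $\mu>1$, or $\sum c_k^\alpha<\infty$ for some $\alpha<1/2$, then convergence is equivalent to a series test on $p_n$. For nondecreasing $np_n$ the test reads $np_n/\log\log n\to\infty$. The convergence results allow data-driven block lengths and contain the main theorem of Hwang [7].

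*Key words and phrases.* Stationary bootstrap, empirical process, association, block length, maximal inequality.

## 1. Introduction, notations and assumptions

Consider a strictly stationary sequence $\{X_i,i\in\mathbb Z\}$ with continuous distribution function $F$. Write $F_n$ for the empirical distribution function of $X_1,\dots,X_n$, and $G_n=\sqrt n(F_n-F)$. Under weak dependence the limit of $G_n$ in the Skorohod space $D[-\infty,\infty]$ is the centered Gaussian process $G$ with
$$\operatorname{Cov}(G(s),G(t))=\sum_{k\in\mathbb Z}\operatorname{Cov}(\mathbb I(X_0\le s),\mathbb I(X_k\le t)).\tag{1}$$

The sequence is *associated* if any two bounded coordinatewise nondecreasing functions of finitely many $X_i$ have nonnegative covariance. Set
$$U_i=F(X_i),\qquad H_k(s,t)=\operatorname{Cov}(\mathbb I(U_0\le s),\mathbb I(U_k\le t)),\qquad c_k=\operatorname{Cov}(U_0,U_k)=\iint H_k.$$
For associated sequences with $c_k=O(k^{-a})$, convergence of $G_n$ was proved by Yu [20] for $a>15/2$, by Shao and Yu [16] for $a>(3+\sqrt{33})/2$, and by Louhichi [9] for $a>4$. Demichev [6] reached $a>(5+\sqrt{17})/4$ under an additional stochastic monotonicity assumption.

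The stationary bootstrap of Politis and Romano [14] extends the sample periodically and concatenates independent blocks from it. Each block has a uniform starting point and an independent geometric length with mean $1/p$, where $p=p_n$. If $F_n^*$ is the empirical distribution function of the first $n$ values so obtained, the bootstrap empirical process is
$$G_n^*=\sqrt n(F_n^*-F_n).\tag{2}$$
The symbols $P^*$ and $E^*$ refer to its law given the data.

Block bootstrap empirical processes of mixing sequences were treated in [1, 10, 15]. For associated sequences with a continuous bounded density, the two closest results both assume
$$\sum_{k\ge m}\operatorname{Cov}^{1/3}(X_0,X_k)=O(m^{-\epsilon})\quad\text{for some }\epsilon>0.\tag{3}$$
Peligrad [13] proved almost sure convergence for moving blocks of length below $n^{1/3}$. Theorem 2.1 of Hwang [7] states it for (2) with $p=cn^{-\varrho}$, $1/2<\varrho<1$.

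Our aim is to find exactly how long the blocks may be. We use the following assumptions.

**(A1):** $\{X_i\}$ is strictly stationary and associated, $F$ is continuous, and for some $\gamma,\beta>0$,
$$\sup_{s,t}\sum_{k\ge m}H_k(s,t)=O(m^{-\gamma}),\qquad \sum_{k\ge m}c_k=O(m^{-\beta}).\tag{4}$$
We put $\mu=\max\{2\gamma,\beta\}$ and $\gamma_0=\min\{\gamma,1/2\}$.

**(A2):** Either $\mu>1$, or $\sum_kc_k^\alpha<\infty$ for some $0<\alpha<1/2$.

**(A3):** The numbers $m_\nu=\min\{np_n:2^{\nu-1}<n\le2^\nu\}$ satisfy $\sum_\nu e^{-\epsilon m_\nu}<\infty$ for every $\epsilon>0$.

The first bound in (4) is a form of the indicator condition used in [13] and [7]. It implies the second with $\beta=\gamma$, so the second is no further restriction. The covariances need not be monotone in $k$.

Under (A1) alone we identify the critical power of $n$ for the block length. Under (A1) and (A2), which together are weaker than the hypotheses of [7], we show that (A3) is necessary and sufficient.

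Section 2 states the theorems and the lemmas behind them, and Section 3 gives an application. The proofs are in Section 4, and the quoted results are collected in Section 5.

## 2. Main results

**Theorem 2.1.** *Assume* (A1), *and let $0<\underline p_n\le\overline p_n<1$ be constants with $\overline p_n\to0$. Suppose that either*

(a) *$\underline p_n\ge cn^{-\varrho}$, where $c>0$, $0<\varrho<1$ and $\varrho(2-\mu)<1$; or*

(b) (A2) *holds and $(\underline p_n)$ satisfies* (A3).

*Then, on one event of probability one, $G_n^*\xrightarrow{\rm d}G$ under $P^*$ in $D[-\infty,\infty]$ for every sequence with $\underline p_n\le p_n\le\overline p_n$.*

Neither restriction on the block length can be relaxed.

**Theorem 2.2.** (a) *For each $\varrho\in(1/2,1)$ there is a sequence with a bounded density and $c_k=O(k^{-3+1/\varrho})$ that satisfies* (A1) *with $2\gamma=\beta=2-1/\varrho$, and for which the conditional law of $G_n^*$ with $p_n=n^{-\varrho}$ does not converge to that of $G$, even in probability.*

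(b) *Assume* (A1) *and $p_n\to0$. If* (A3) *fails, then almost surely the conditional law of $G_n^*$ does not converge to that of $G$.*

**Corollary 2.3.** *Assume* (A1), (A2) *and $p_n\to0$. The conditional law of $G_n^*$ converges to that of $G$ almost surely if and only if* (A3) *holds, and in probability if and only if $np_n\to\infty$. If $np_n$ is nondecreasing,* (A3) *is equivalent to $np_n/\log\log n\to\infty$.*

*Both* (A1) *and* (A2) *hold for every strictly stationary associated sequence with continuous $F$ and*
$$\sum_{k\ge m}c_k^{1/2}=O(m^{-\epsilon})\quad\text{for some }\epsilon>0.\tag{5}$$

For a bounded density, $c_k\le C\operatorname{Cov}(X_0,X_k)$, so (3) implies (5). Taking $\varrho$ near $1$ in Theorem 2.2(a) shows that the constants in (A2) are optimal: $1$ cannot be lowered and $1/2$ cannot be raised.

To state the lemmas, identify intervals with their indicators and write
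$$S_V(f)=\sum_{i\in V}\Big(f(U_i)-\int_0^1f\Big),\qquad S_{i,\ell}=S_{\{i+1,\dots,i+\ell\}},\qquad \sigma^2(f)=\lim_{\ell\to\infty}\ell^{-1}ES_{0,\ell}(f)^2.$$
Let $T_{i,\ell}$ be $S_{i,\ell}$ computed from the periodic extension of $U_1,\dots,U_n$, and let $I$ be uniform on $\{0,\dots,n-1\}$. Let $\mathcal D_j$ be the partition of $(0,1]$ into intervals of length $2^{-j}$, and put
$$t_j=2^{-j}\lfloor2^jt\rfloor,\qquad\omega_j(S)=\sup_{0\le t<1}|S((t_j,t])|.$$
Throughout, $N=2^\nu$, and a sample size $n$ satisfies $N/2<n\le N$. The positive constants $C,c$ depend only on the law of the sequence and on fixed parameters.

The first lemma is the main tool. Its exceptional lags may form an arbitrary set, which is what allows irregular covariances.

**Lemma 2.4.** *Assume* (A1). *Let $q\in\{1,2\}$, $0<b\le q$ and $2b\ne q$. Suppose that for every real $d\ge1$ there is a set $\mathcal N_d\ni0$ of at most $d$ integers such that*
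$$\sum_{k\notin\mathcal N_d}\iint_{|s-t|\le h}H_k(s,t)\,ds\,dt\le Ch^{2-q}d^{-b},\qquad h>0.\tag{6}$$
*Then for each $\eta>0$, uniformly in $1\le\ell\le N$, $J\ge0$ and $\lambda\ge1$,*
$$P(\omega_J(S_{0,\ell})>N^\eta\lambda)\le C\frac{\ell^{1+q-b}}{\lambda^{2+q}}+C\,\mathbb I(2b>q)\,2^{-(2b-q)J}\Big(\frac\ell{\lambda^2}\Big)^{1+b}+CN^{-7}.$$

Take $q=1$ if $\mu=2\gamma$, and $q=2$ otherwise. Then (4) gives, for every $b\le q\mu/2$,
$$\sum_{|k|\ge m}\iint_{|s-t|\le h}H_k\le Ch^{2-q}m^{-b},\tag{7}$$
and hence (6). If $\sum c_k^\alpha<\infty$, choosing the $\lfloor d\rfloor$ lags with the largest $c_k$ gives (6) with $q=2$ and any $b\le1/\alpha-1$. Thus (A2) always yields (6) with $q/2<b\le q$.

For bounded nondecreasing $\varphi$, (4) also gives
$$\Delta_\ell(\varphi):=\frac1\ell\sum_{m=1}^\ell\sum_{|k|\ge m}\operatorname{Cov}(\varphi(U_0),\varphi(U_k))\le C(\varphi(1)-\varphi(0))^2\ell^{-\gamma_0}.\tag{8}$$

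**Lemma 2.5.** *Assume* (A1). *Let $\Phi:[0,1]^\ell\to\mathbb R$ satisfy $|\Phi(u)-\Phi(u')|\le\sum_r|\varphi(u_r)-\varphi(u_r')|$, and put $\Phi_i=\Phi(U_{i+1},\dots,U_{i+\ell})$. Suppose that $Ee^{s(\Phi_0-E\Phi_0)}\le e^{ws^2}$ for $|s|\le1/B$. Then for $n\ge\ell$, $x>0$ and $Z=\ell^{-1}\sum_{i=0}^{n-1}\Phi_i$,*
$$P(|Z-EZ|>x)\le4\exp\Big\{-c\min\Big(\frac{\ell x^2}{nw},\frac xB\Big)\Big\}+\frac{Cn\Delta_\ell(\varphi)}{x^2}.$$

If $|\Phi_0-E\Phi_0|\le B$, one may take $w=\operatorname{Var}\Phi_0$. In the next two lemmas $J=\lfloor\theta\nu\rfloor$, where $\theta>0$ is any sufficiently small fixed number.

**Lemma 2.6.** *Assume* (A1), *$0<\varrho<1$ and $\varrho(2-\mu)<1$. There is $\kappa>0$ such that almost surely the following hold for large $n$ and all $\ell\le N^\varrho$.*

(a) $\max_i\omega_0(T_{i,\ell})\le2N^{1/2-\kappa}$.

(b) *$E^*T_{I,\ell}(D)^2\le C\ell2^{-\gamma_0j/2}$ for $D\in\mathcal D_j$, $j\le J$, and $E^*T_{I,\ell}((t_J,t])^2\le C\ell N^{-\gamma_0\theta/4}$ for all $t$.*

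(c) *For each interval $D$ with dyadic endpoints, $\ell^{-1}E^*T_{I,\ell}(D)^2\to\sigma^2(D)$ whenever $n,\ell\to\infty$ in this range.*

**Lemma 2.7.** *Assume* (A1) *and* (A2). *Let $m'_\nu\le\nu$ be powers of two with $\sum e^{-\epsilon m'_\nu}<\infty$ for all $\epsilon>0$, and put $\ell^*=N/m'_\nu$. There is $\tau>0$ such that, with*
$$\|S\|_0=\max_{j\le J}\max_{D\in\mathcal D_j}2^{\gamma_0j/8}|S(D)|,\qquad\|S\|_1=\|S\|_0+N^\tau\omega_J(S),$$
*the following hold almost surely.*

(a) $\max_i\max_{\ell\le\ell^*}\|T_{i,\ell}\|_1=o(\sqrt n)$.

(b) *$E^*\|T_{I,\ell}\|_1^2\le C\ell(1+\ell/\ell^*)$ for large $n$ and $N^{1/4}<\ell\le n$.*

(c) *The limit in Lemma* 2.6(c) *holds in the range $N^{1/4}<\ell\le\ell^*$.*

Both parts of Theorem 2.2 rest on the following statement about a fixed sample.

**Lemma 2.8.** *Let $p\to0$, $np\to\infty$ and $\ell=\lceil1/p\rceil$. Suppose that there are $t,z\in\mathbb R$, $a>0$ and two stretches of $3\ell$ consecutive indices in $\{1,\dots,n\}$ with the following property. Over every subinterval of length at least $\ell$, the sum of $\mathbb I(X_i\le t)-z$ is at least $a\sqrt n$ in the first stretch and at most $-a\sqrt n$ in the second. Then for each integer $r\ge1$ and $n\ge n_0(r)$,*
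$$P^*(|G_n^*(t)|\ge ra/2)\ge(c/r)^r,$$
*where $c$ is absolute and $n_0(r)$ does not depend on the data.*

*Remark 2.9.* We use no result of [7]. Its argument relies on the assertion (Lemma 5.1 there) that $pL\to1$ in probability for a geometric length $L$, whereas $pL$ has an exponential limit law. We instead condition on the block lengths; see Calhoun [4] for a treatment of random and unequal lengths in the case of the mean. The proof of Lemma 2.4 uses Stein's device of removing a neighborhood of one index [17], and that of Lemma 2.5 uses Newman's comparison with independent variables [11]. Condition (A3) has the form of Prokhorov's criterion for the strong law (see [8]).

*Remark 2.10.* Without (A2) we make no claim about the convergence of $G_n$ itself. We also leave open whether (A3) suffices in the borderline cases $\mu=1$ and $\alpha=1/2$.

## 3. Applications

In practice $p$ is estimated from the sample. The exceptional event in Theorem 2.1 does not depend on the choice of $p_n$ between the two bounds, so no stability of the estimator is needed.

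**Theorem 3.1.** *Assume* (A1) *and* (A2). *Then $G_n\xrightarrow{\rm d}G$. Let $\hat p_n\in(0,1)$ be any statistics with $\hat p_n\to0$ and $n\hat p_n/\log\log n\to\infty$ almost surely. The bootstrap with parameter $\hat p_n$ satisfies*
$$\sup_x\big|P^*(\|G_n^*\|_\infty\le x)-P(\|G_n\|_\infty\le x)\big|\to0\quad\text{almost surely}.$$

Consequently, quantiles of $\|G_n^*\|_\infty$ give confidence bands for $F$ with asymptotically correct coverage.

## 4. Proofs

Almost surely, $\mathbb I(X_i\le x)=\mathbb I(U_i\le F(x))$ for all $i$ and $x$. Except in the example for Theorem 2.2(a), we may therefore take $X_i=U_i$.

Let $\tilde f(u)$ denote the variation of $f$ on $[0,u]$. Suppose that $0\le f\le1$, $\tilde f\le2$ and $\int f\le\delta\le1$. Bounding the covariances by $\delta$ up to lag $\delta^{-1/2}$, and by (4) beyond it, gives
$$ES_{0,\ell}(f)^2\le C\ell\delta^{\gamma_0/2}.\tag{9}$$
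In particular, $G$ has continuous paths.

Call $\psi_k(u)=(1-|u/h-k|)_+$, $k\in\mathbb Z$, the tents of width $h$, and say they have level $j$ if $h=2^{-j}$. They sum to one. For all $t,J,K$ there is a nonrandom list $\Psi(t,J,K)$ of at most $2K+4$ tents, with levels between $J\wedge K$ and $K$, such that for every $V$,
$$|S_V((t_J,t])|\le\sum_{\psi\in\Psi(t,J,K)}|S_V(\psi)|+8|V|2^{-K}.\tag{10}$$
To see this, let $f_{j,t}$ interpolate $\mathbb I(\cdot\le t)$ linearly on $2^{-j}\mathbb Z$. Then $f_{j+1,t}-f_{j,t}$ is $\pm\frac12$ times a tent of level $j+1$, and $f_{J,t}=f_{J,t_J}$. Moreover, $|\mathbb I(\cdot\le t)-f_{K,t}|$ is bounded by a sum of two tents of level $K$. If $K<J$, so is the indicator of $(t_J,t]$. Finally, $|f|\le g$ implies $|S_V(f)|\le S_V(g)+2|V|\int g$.

*Proof of Lemma 2.4.* We may assume that $N$ is large. Let $\chi_k$ be $1/h$-Lipschitz functions vanishing outside $[kh-3h,kh+3h]$, let $g_k$ be $\Lambda$-Lipschitz, and let $W$ be finite and disjoint from $\mathcal N_d$. The squares $[kh-3h,kh+3h]^2$ have bounded overlap and lie in $\{|s-t|\le6h\}$. Hence Lemma 5.1 and (6) give
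$$\sum_k\Big|\operatorname{Cov}\Big(\psi_k(U_0),\,g_k\Big(\sum_{i\in W}\chi_k(U_i)\Big)\Big)\Big|\le C\Lambda h^{-q}d^{-b}.\tag{11}$$

*Step 1: the number of points near an observation.* Put
$$\mathcal C_V(u,h)=\#\{i\in V:|U_i-u|\le h\},\qquad\pi(d,h,y)=\sup_{|V|\le d}P(\mathcal C_V(U_0,h)>y).$$
We claim that for $1\le d'\le d$,
$$\pi(d,h,y)\le\pi(d',h,y/2)+\frac{20dh}y\,\pi(d,6h,y/4)+\frac Cyh^{-q}d'^{-b}.\tag{12}$$
The first term accounts for $V\cap\mathcal N_{d'}$. For $W=V\setminus\mathcal N_{d'}$, take $\chi_k=\psi_{k-2}+\dots+\psi_{k+2}$ and $\Sigma_k=\sum_{i\in W}\chi_k(U_i)$. Let $g$ rise linearly from $0$ at $y/4$ to $1$ at $y/2$ and be constant elsewhere. Since $\psi_k(U_0)>0$ implies $\mathcal C_W(U_0,h)\le\Sigma_k$, (11) gives
$$P(\mathcal C_W(U_0,h)>y/2)\le\sum_kE\psi_k(U_0)g(\Sigma_k)\le h\sum_kP(\Sigma_k>y/4)+\frac Cyh^{-q}d'^{-b}.$$
Now (12) follows from stationarity, $\sum_k\chi_k=5$, and
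$$\mathbb I(\Sigma_k>y/4)\le\frac4y\sum_{i\in W}\chi_k(U_i)\,\mathbb I(\mathcal C_W(U_i,6h)>y/4).$$

Let $y\ge1$ and $1\le d\le N$. Set $d_k=dN^{-k\eta/2}$ and $\pi_{k,r}=\pi(d_k,6^ry/d_k,4^{-r}N^\eta y)$. For bounded $r$, we have $\pi_{k,r}=0$ if $d_k\le N^{\eta/2}$. Otherwise (12) and $b\le q\le2$ give
$$\pi_{k,r}\le\pi_{k+1,r+1}+CN^{-\eta}\pi_{k,r+1}+Cy^{-1-q}d^{q-b}.$$
Substitute this $\lceil12/\eta\rceil$ times, starting from $\pi_{0,0}$. Terms with $k\ge2/\eta$ vanish, and the other remaining $\pi$-terms carry a factor $N^{-10}$. Thus, for every $\eta>0$,
$$\pi(d,y/d,N^\eta y)\le Cy^{-1-q}d^{q-b}+CN^{-10}.\tag{13}$$

*Step 2: centered sums of tents.* Let $\lambda/\ell\le h\le1$ and $\Theta(x)=\sup_{|V|\le\ell}\sum_kP(|S_V(\psi_k)|>x)$, so that $\Theta\le3/h$. We show that
$$\Theta(N^\eta\lambda)\le C(\ell/\lambda^2)^{1+b}h^{2b-q}+CN^{-8}.\tag{14}$$
Put $y=\lambda^2/(\ell h)$ and $d=y/h$. The main term of (14) equals $C\ell\lambda^{-2}h^{-q}d^{-b}$, which is at least $C/h$ when $y<1$. So assume $y\ge1$. Then $y\le\lambda$ and $1\le d\le\ell$.

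Let $M=N^{\eta/2}y$ and $x=4^{-r}N^\eta\lambda$ with $r$ bounded, so that $M\le x/6$. Let $g$ be odd, zero on $[0,x/2]$, one on $[x,\infty)$, and linear in between. Let $g_1$ be even, zero on $[0,x/4]$, one on $[x/3,\infty)$, and linear in between.

For $i\in V$, split $S=S_V(\psi_k)$ as $S'+S''$, where $S'$ is the sum over $V_i=V\cap(i+\mathcal N_d)$. With $\xi_i=\psi_k(U_i)-\int\psi_k$,
$$xP(|S|>x)\le ESg(S)=\sum_{i\in V}\big\{E\xi_ig(S'')+E\xi_i(g(S)-g(S''))\big\}.$$
By (11), the first expectation summed over $k$ is at most $Cx^{-1}h^{-q}d^{-b}$.

For the second, put $A_k=\sum_{i'\in V_i}\psi_k(U_{i'})$. Then $|S'|\le\max(A_k,y)$, so
$$|\xi_i(g(S)-g(S''))|\le\frac2x(\psi_k(U_i)+h)\{Mg_1(S'')+A_k\mathbb I(A_k>M)\}.$$
Again by (11),
$$\sum_kE(\psi_k(U_i)+h)g_1(S'')\le2h\Theta(x/4)+Cx^{-1}h^{-q}d^{-b}.$$
Also, $\psi_k(u)>0$ implies $A_k\le\mathcal C_{V_i}(u,2h)$. Therefore
$$\sum_kE(\psi_k(U_i)+h)A_k\mathbb I(A_k>M)\le\sum_{s\ge0:\,2^sM\le d}2^{s+1}M\pi(d,2h,2^sM)+y\,\pi(d,2h,M).$$
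By (13), with $2^{s+1}y$ and $\eta/4$ in place of $y$ and $\eta$, this is at most $CN^{\eta/2}h^{-q}d^{-b}+CN^{-9}$. As $\ell Mh=N^{\eta/2}\lambda^2$, these bounds combine to give
$$\Theta(x)\le CN^{-\eta}\Theta(x/4)+C\ell\lambda^{-2}h^{-q}d^{-b}+CN^{-8}.$$
Iterating $\lceil9/\eta\rceil$ times and using $\Theta\le3N$ proves (14).

*Step 3: conclusion.* We may assume $\lambda\le\ell$. Choose $K$ with $\lambda\le\ell2^{-K}<2\lambda$. By (10), $\omega_J(S_{0,\ell})>N^\eta\lambda$ forces $|S_{0,\ell}(\psi)|>N^{\eta/2}\lambda$ for some tent of level between $J\wedge K$ and $K$. Sum (14), with $\eta/2$, over these levels. The sum is geometric, and its end terms give the stated bound. □

*Proof of Lemma 2.5.* Cut $\{0,\dots,n-1\}$ into at most $2n/\ell$ consecutive groups of size $\ell$, the last possibly shorter. Let $Y_k$ be the contribution of group $k$ to $Z-EZ$. By Jensen's inequality, $Ee^{sY_k}\le e^{ws^2}$ for $|s|\le1/B$.

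Let $Y$ be the sum of the $Y_k$ of one parity, and $Y'$ the corresponding sum of independent copies. These $Y_k$ depend on disjoint intervals of length at most $2\ell$, and each satisfies the same Lipschitz condition as $\Phi$. Applying Lemma 5.1 successively to real and imaginary parts gives
$$|Ee^{\mathrm i\xi Y}-Ee^{\mathrm i\xi Y'}|\le C\xi^2n\Delta_\ell(\varphi).$$
Fix a smooth $\chi$ between the indicators of $[-\frac14,\frac14]$ and $[-\frac12,\frac12]$. Fourier inversion of $\chi(\cdot/x)$ yields
$$P(|Y|>x/2)\le P(|Y'|>x/4)+Cnx^{-2}\Delta_\ell(\varphi).$$
Apply Chernoff's bound to $Y'$ and add the two parities. □

The next two proofs share a reduction from $T$ to $S$. For a seminorm $\|\cdot\|$, put
$$v(\ell)=(E^*\|T_{I,\ell}\|^2)^{1/2},\qquad Q(\ell)=\max\{\|S_{i,\ell'}\|:0\le i\le N,\ \ell'\le\ell\}.$$
At most $\ell$ blocks of length $\ell$ wrap around, and each consists of two ordinary blocks. Together with Minkowski's inequality, this gives for $\ell'\le\ell\le n$
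$$\|T_{i,\ell}\|\le2Q(\ell),\qquad\Big|v(\ell)^2-\frac1n\sum_{i<n}\|S_{i,\ell}\|^2\Big|\le\frac{4\ell Q(\ell)^2}n,\qquad|v(\ell)-v(\ell')|\le v(\ell-\ell').\tag{15}$$
Call $S_{i,2^s}$ *aligned* if $i\in[0,2N)$ is a multiple of $2^s$. Decomposing intervals dyadically gives
$$Q(\ell)\le2\sum_{2^s\le\ell}\max_{\text{aligned}}\|S_{i,2^s}\|.\tag{16}$$

By (15) and binary expansion, bounds of order $\sqrt\ell$ on $v(\ell)$ need only be proved for powers of two. Given these bounds and $Q=o(\sqrt n)$, part (c) of each lemma follows once
$$(n\ell)^{-1}\sum_{i<n}S_{i,\ell}(D)^2\to\sigma^2(D)$$
is proved on the following *grid*, for each fixed power of two $A$:
$$n=aN/A\quad(A/2\le a\le A),\qquad\ell=a'2^s\quad(1\le a'\le A,\ s\ge0).$$
Indeed, the sum is monotone in $n$, and every $\ell$ exceeds a grid length by at most $2\ell/A$, so we may use (15) and let $A\to\infty$. For fixed $A$ there are $O(\nu)$ grid pairs with $\ell\le N$.

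*Proof of Lemma 2.6.* Decrease $\mu$ if necessary so that $\mu<1$ and still $\varrho(2-\mu)<1$. Use (7) with $b=q\mu/2<1$. Define $\kappa$ by $\varrho(1-\mu/2)=1/2-8\kappa$, and let $\theta\le\kappa/4$. For $\ell\le N^\varrho$ we then have $\ell^{q-b}\le N^{q/2-8q\kappa}$ and $\ell\le N^{1-16\kappa}$.

Apply Lemma 2.4 to $\omega_0$, with $\lambda=N^{1/2-2\kappa}$ and $\eta=\kappa/2$. The probability that some aligned sum of length at most $N^\varrho$ has $\omega_0>N^{1/2-3\kappa/2}$ is $O(\nu N^{-2\kappa})$. By (16) and the Borel–Cantelli lemma, almost surely for large $\nu$,
$$|S_{i,\ell}((s,t])|\le M_0:=N^{1/2-\kappa}\qquad(0\le i\le N,\ \ell\le N^\varrho,\ s<t).\tag{17}$$
This proves (a).

For an interval or a tent $f$, and $M\le M_0$, put $Z(f,M)=\ell^{-1}\sum_{i<n}\min(S_{i,\ell}(f)^2,M^2)$. Lemma 2.5 with $\varphi=2M\tilde f$, $B=M^2$ and $w=CM^2\ell$ gives
$$P(|Z(f,M)-EZ(f,M)|>N^{1-\kappa/2})\le4e^{-cN^\kappa}+CM^2N^{\kappa-1}\Delta_\ell(\tilde f).\tag{18}$$
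For $M=M_0$ this is $O(N^{-\kappa})$, and there are at most $2N^\theta$ intervals in $\bigcup_{j\le J}\mathcal D_j$. Hence (9), (15) and (17) give the first bound in (b).

Since $M_0^2/\ell\to\infty$, Lemma 5.2 and the convergence of second moments imply $\ell^{-1}E\min(S_{0,\ell}(D)^2,M_0^2)\to\sigma^2(D)$. So (18), applied on the grid, proves (c).

For the second bound in (b), form $Z$ with $n=N$ and $\ell$ a power of two. Let $M$ run over the $O(\nu)$ numbers $2^{-r}M_0\ge1/N$, and let $K=K(M)$ be the least integer $K\ge J$ with $16\ell2^{-K}\le M$. Then $K=O(\nu)$. By (10), if $|S_{i,\ell}((t_J,t])|>M$, some $\psi\in\Psi(t,J,K)$ has $|S_{i,\ell}(\psi)|>M/(4K+8)$. Thus, on (17),
$$\frac1\ell\sum_{i<N}S_{i,\ell}((t_J,t])^2\le\frac4N+C\nu^2\sum_M\sum_{\psi\in\Psi(t,J,K)}Z(\psi,M).$$
By (7), the sum of $\Delta_\ell(\tilde\psi)$ over the tents of level $j$ is at most $C2^{jq}\ell^{-b}$. The sum of (18) over all $M$ and all tents with levels in $[J,K(M)]$ is therefore at most
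$$CN^3e^{-cN^\kappa}+C\sum_MM^2N^{\kappa-1}(N^{2\theta}+\ell^{q-b}M^{-q})=O(N^{-\kappa/2}).$$
So, almost surely for large $\nu$, (9) bounds all these $Z(\psi,M)$ by $CN^{1-\gamma_0\theta/2}$. Together with (15), this completes (b). □

*Proof of Lemma 2.7.* Let $\theta\le\gamma_0/200$ and $N^{1/16}\le\ell\le N$. Use (6) with $\delta:=2b-q>0$. Integrating Lemma 2.4 over $\lambda$, with $\eta=\delta\theta/16$, gives
$$E\omega_J(S_{0,\ell})^2\le CN^{2\eta}\ell(\ell^{-\delta/4}+2^{-\delta J/4})\le C\ell N^{-5\tau},\qquad\tau:=\delta\theta/40.\tag{19}$$

Next we show that
$$P(\|S_{0,\ell}\|_0^2>z\ell)\le Ce^{-cz}+CN^{-\theta}/z,\qquad z\ge1.\tag{20}$$
Let $D\in\mathcal D_j$, $j\le J$, and $u=\lceil\ell^{1/4}\rceil$. The sum $u^{-1}\sum_{i<\ell}S_{i,u}(D)$ differs from $S_{0,\ell}(D)$ by at most $2u$. Apply Lemma 2.5 to it with $B=u$, $w=Cu2^{-\gamma_0j/2}$ and $x=\frac12\sqrt{z\ell}\,2^{-\gamma_0j/8}$, which exceeds $2u$ for large $N$. Using (8) and $e^{-cx/B}\le C(B/x)^2$, we get
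$$P(|S_{0,\ell}(D)|>2x)\le4\exp(-cz2^{\gamma_0j/4})+CN^\theta\ell^{-\gamma_0/4}/z.$$
Summing over $D$ and $j$ gives (20).

For (a), there are $2m'_\nu2^r$ aligned sums of length $2^{-r}\ell^*$. When this length is at least $N^{1/16}$, compare their $\|\cdot\|_0$-norms with $\epsilon\sqrt N(2^{-r/4}+1/\nu)$. By (20), the probability that any of these thresholds is exceeded is at most
$$C_\epsilon\sum_{r\le\nu}\big\{m'_\nu2^r\exp(-c\epsilon^2m'_\nu2^{r/2})+\nu^2N^{-\theta}\big\}.$$
This is summable in $\nu$, and the thresholds add up to at most $C\epsilon\sqrt N$. By (19), the probability that one of the same sums has $\omega_J>N^{1/2-2\tau}$ is $O(\nu N^{-\tau})$. The shorter lengths contribute $O(N^{1/16+\theta})$ to (16), because $\|S_{i,\ell}\|_1\le2\ell N^\theta$. This proves (a).

Now let $Y_i$ be either $\|S_{i,\ell}\|_0^2/\ell$ or $S_{i,\ell}(D)^2/\ell$, for a fixed $D$ with dyadic endpoints. In both cases $Y_i\le CN^2$, and $Y_i$ has a tail bound of the form (20). With $c$ from that bound, put $R=\theta c^{-1}\log N$. Then
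$$E(Y_i-R)_+\le C\nu N^{-\theta},\qquad Ee^{c(Y_i\wedge R)/2}\le C.$$
Hence Lemma 2.5 applies to $Y_i\wedge R$ with bounded $B$ and $w$, and with
$$\varphi=C\sqrt{R/\ell}\,N^\theta\sum_{k=0}^{2^J}\mathbb I(\cdot>k2^{-J}).$$
Treating $(Y_i-R)_+$ by Markov's inequality, we obtain for $N/2\le n\le N$ and $\ell\le\ell^*$
$$P\Big(\Big|\frac1n\sum_{i<n}Y_i-EY_0\Big|>\epsilon\Big)\le4e^{-c_\epsilon N/\ell}+C_\epsilon\nu N^{-\theta}.$$
These probabilities are summable over the grid and over $\nu$. Similarly, (19) and Markov's inequality show that almost surely, for large $\nu$, $N^{-1}\sum_{i<N}\omega_J(S_{i,\ell})^2\le\ell N^{-2\tau}$ for all powers of two $\ell\in[N^{1/16},\ell^*]$.

For $\|\cdot\|_1$, binary expansion and (15) now give $v(\ell)\le C\sqrt\ell+CN^{1/16+\theta}$ for all $\ell\le\ell^*$. The last term is $o(N^{1/8})$. This proves (b) for $\ell\le\ell^*$, and with the grid limits it proves (c). For $\ell>\ell^*$, subadditivity gives $v(\ell)\le C\ell/\sqrt{\ell^*}$. □

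*Proof of Lemma 2.8.* Draw two bootstrap samples with the same block lengths and independent starting points. Let $\xi_k$ be the difference of their $k$th block sums of $\mathbb I(X_i\le t)-z$. Given the lengths, the $\xi_k$ are independent and symmetric.

If block $k$ has length in $[\ell,2\ell]$, its sum is at least $a\sqrt n$ with probability at least $\ell/n$, and the same holds for being at most $-a\sqrt n$. The independent copy is either nonnegative or nonpositive with probability at least $1/2$. Hence $P^*(|\xi_k|\ge a\sqrt n)\ge1/(2np)$.

By the law of large numbers for the first $\lfloor np/2\rfloor$ lengths, there are at least $np/10$ such blocks with probability tending to one. Divide them into $r$ nearly equal groups. With probability at least $(c/r)^r$, each group contains an index with $|\xi_k|\ge a\sqrt n$. Given the absolute values, with probability at least $2^{-r-1}$ these $r$ terms are positive and the remaining sum is nonnegative. In that case the two copies of $G_n^*(t)$ differ by at least $ra$, so one of them has modulus at least $ra/2$. □

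*Proof of Theorem 2.1.* In case (a), choose $\varrho'\in(\varrho,1)$ with $\varrho'(2-\mu)<1$, and put $\ell^*=\lfloor N^{\varrho'}\rfloor$.

In case (b), put $\varrho'=1/4$ and form $m_\nu$ from $\underline p_n$. Choose increasing $\nu_r$ with $\sum_{\nu\ge\nu_r}e^{-m_\nu/r^2}\le2^{-r}$. For $\nu_r\le\nu<\nu_{r+1}$, let $m'_\nu$ be $\min(\nu,m_\nu/r)$ rounded down to a power of two. Then Lemma 2.7 applies, and we take its $\ell^*$.

In both cases $\underline p_n\ell^*\to\infty$. Fix a sample path on which the conclusions of Lemma 2.6 hold for $\varrho'$, and in case (b) also those of Lemma 2.7, with a common $\theta$. Fix any admissible $(p_n)$.

Let $\ell_1,\dots,\ell_{k_n}$ be the block lengths, the last truncated so that their sum is $n$. Each of the positions $2,\dots,n$ starts a new block independently with probability $p$. Therefore
$$E^*k_n\le1+np,\qquad E^*\sum_k\ell_k^2=\sum_{i,j\le n}(1-p)^{|i-j|}\le\frac{2n}p,\qquad P^*(\max_k\ell_k>\ell^*)\le ne^{-p\ell^*}.$$
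By conditioning, it suffices to prove convergence, in the bounded Lipschitz metric for the supremum norm, for arbitrary deterministic lengths that satisfy
$$k_n=o(n),\qquad\sum_k\ell_k^2=o(n\ell^*),\qquad\text{and in case (a)}\quad\max_k\ell_k\le\ell^*.\tag{21}$$
For such lengths,
$$G_n^*=n^{-1/2}\sum_k(T_{I_k,\ell_k}-E^*T_{I_k,\ell_k}),$$
evaluated at $(0,t]$, is a sum of independent terms.

*Finite-dimensional distributions.* Let $D$ have dyadic endpoints. Since $E^*T_{I,\ell}$ is proportional to $\ell$,
$$\sum_k(E^*T_{I,\ell_k}(D))^2\le\sum_k(\ell_k/\ell^*)^2E^*T_{I,\ell^*}(D)^2=o(n).$$
By (21) and Lemma 2.7(b), the blocks longer than $\ell^*$ have total length and total variance $o(n)$. By (21), so do the blocks shorter than any fixed constant. Part (c) of the two lemmas now shows that the variance of the increment of $G_n^*$ over $D$ tends to $\sigma^2(D)$. Covariances follow by polarization. By part (a) of the two lemmas, the sums over blocks of length at most $\ell^*$ are uniformly $o(\sqrt n)$. Lindeberg's theorem gives convergence at any finite set of dyadic points.

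*Equicontinuity.* For $j_0<J$, every finite signed measure $S$ satisfies
$$\omega_{j_0}(S)\le\sum_{j=j_0+1}^J\max_{D\in\mathcal D_j}|S(D)|+\omega_J(S).\tag{22}$$
For centered block sums, $\omega_J$ is a maximum over at most $n+1$ values of $t$, because only the set $\{i\le n:U_i\in(t_J,t]\}$ matters.

To the blocks with $\ell_k\le N^{\varrho'}$, apply the first inequality of Lemma 5.3 and Lemma 2.6. The other blocks occur only in case (b), and for them $\sum_kE^*\|T_{I,\ell_k}\|_1^2\le Cn$. To these apply the second inequality of Lemma 5.3. We obtain
$$E^*\omega_{j_0}(G_n^*)\le C\sum_{j>j_0}\sqrt j\,2^{-\gamma_0j/8}+C\nu^2N^{-\kappa}+C\sqrt\nu\,(N^{-\gamma_0\theta/8}+N^{-\tau}).$$
Let $n\to\infty$ and then $j_0\to\infty$. As $G$ is continuous, the theorem follows. □

*Proof of Theorem 2.2.* (a) For $r\ge r_0$ put
$$n_r=2^r,\qquad\ell_r=\lceil n_r^\varrho\rceil,\qquad\delta_r=1/\lceil n_r^{\varrho-1/2}\rceil,$$
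where $r_0$ is so large that $\sum_r3\ell_r/n_r\le1/2$. Divide $(0,1]$ into cells of length $\delta_r$, called the cells of order $r$. For each order $r$, cell $D$ and $j\in\mathbb Z$, let $\zeta_{r,D,j}$ be Bernoulli with mean $\delta_r/n_r$. Let $W_i$ be uniform on $(0,1)$. All these variables are independent.

Call $D$ *active* at time $i$ if $\zeta_{r,D,j}=1$ for some $j\in[i-3\ell_r,i)$. Let $A_{r,i}(x)$ indicate that the cell of order $r$ containing $x$ is active at time $i$. Define
$$F^{(i)}(x)=x-\max_rA_{r,i}(x)\operatorname{dist}(x,\delta_r\mathbb Z),\qquad X_i=\inf\{x:F^{(i)}(x)\ge W_i\}.$$
Almost surely, only finitely many cells are active at each time. Each $F^{(i)}$ is a $2$-Lipschitz distribution function on $[0,1]$, so $X_i$ has a density bounded by $2$. The $X_i$ are stationary. They are nondecreasing functions of independent variables, hence associated.

For $k\ge1$, conditioning on $\zeta$ and using Lemma 5.1 gives
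$$\operatorname{Cov}(\mathbb I(X_0\le x),\mathbb I(X_k\le x'))\le\sum_{r:\,3\ell_r>k}\frac{3\ell_r\delta_r^3}{n_r}\,\mathbb I(x,x'\text{ share a cell of order }r).\tag{23}$$
We have $\ell_r^2\delta_r^3/n_r\asymp\ell_r^{-1+1/(2\varrho)}$ and $\ell_r\delta_r^4/n_r\asymp\ell_r^{-3+1/\varrho}$. Summing (23) over $k\ge m$ gives the stated $\gamma$. Integrating it, and using $c_k\le4\operatorname{Cov}(X_0,X_k)$, gives the stated bound on $c_k$ and hence $\beta$.

Fix a large $r$ and drop the subscript. With probability tending to $1/(2e)$, exactly one of the variables $\zeta_{r,D,j}$ with $0\le j<n$ equals one, and it has $j\le n/2$. Condition on such a realization of all variables of order $r$, and let $x$ be the midpoint of that cell. The cell is active throughout $(j,j+3\ell]$ and inactive throughout $(n-3\ell,n]$.

On each of these stretches $\mathbb I(X_i\le x)$ has a constant conditional mean. The two means differ by at least $\delta/4$, since with probability at least $1/2$ no cell of another order is active at a given time. The conditional covariances still obey (23). By the Rademacher–Menshov inequality, the centered sums over subintervals of the two stretches are uniformly $O_P(\sqrt\ell\log\ell)=o_P(\sqrt n)$.

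Let $z$ be the average of the two means. Since $\delta\ell/\sqrt n\to1$, the hypothesis of Lemma 2.8 holds with $a=1/10$, with probability bounded away from zero along $n=n_r$. On this event, $P^*(\|G_n^*\|_\infty\ge s/20)\ge(c/s)^s$ for each fixed integer $s$ and large $r$. For large $s$ this is more than twice $P(\|G\|_\infty\ge s/20)$, by Lemma 5.4. So convergence in probability fails.

(b) Let $f=\mathbb I_{[0,1/2]}$, so that $\sigma^2(f)\ge1/4$. If $np_n$ is bounded along a subsequence, then $P^*(G_n^*\equiv0)\ge(1-p_n)^{n-1}$ stays away from zero along it, and convergence fails for every sample. So assume $m_\nu\to\infty$ and $\sum e^{-\epsilon m_\nu}=\infty$. Discard those $\nu$ with $m_\nu>\nu$; the series still diverges.

For each remaining large $\nu$, take $n$ attaining $m_\nu$. With $\epsilon'\in(0,1)$ to be chosen, put
$$\ell=\lceil1/p_n\rceil,\qquad k=\lceil\epsilon'm_\nu\rceil,\qquad u=\lceil3\ell/k\rceil\ge cN/\nu^2.$$
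Form two stretches, labelled $+$ and $-$, that start at $N/4$ and $3N/8$. Each consists of $k$ consecutive intervals of length $u$; note that $ku=o(N)$. For such an interval $V$, define
$$y_V^\pm=\Big[\min\Big\{1,\ \pm\frac{S_V(f)}{\sqrt u}-1,\ \min_{V'}\Big(1\pm\frac{S_{V'}(f)}{\sqrt u}\Big)\Big\}\Big]_+,$$
where $V'$ runs over the subintervals of $V$. Let $Y_\nu^\pm$ be the product of the $y_V^\pm$ over the stretch labelled $\pm$, and let $Y_\nu=Y_\nu^+Y_\nu^-$.

By Lemma 5.2, $Ey_V^\pm\ge\rho$ for some constant $\rho\in(0,1)$ not depending on $\epsilon'$, once $u$ is large. The $y_V^+$ are nondecreasing and the $y_V^-$ nonincreasing in the $f(U_i)$. So association gives $EY_\nu^\pm\ge\rho^k$.

These products are $u^{-1/2}$-Lipschitz in each $f(U_i)$. Each stretch at stage $\nu$ is at distance at least $N/20$ from all earlier stretches. Lemma 5.1 and (4) therefore give
$$|\operatorname{Cov}(Y_\nu^+,Y_\nu^-)|+\max_{\nu'<\nu}|\operatorname{Cov}(Y_{\nu'},Y_\nu)|\le C\nu^22^{-\gamma\nu}.$$
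Choose $\epsilon'$ with $2\epsilon'\log(1/\rho)\le\epsilon$. Then $\sum EY_\nu=\infty$, while the variance of each partial sum of the $Y_\nu$ is at most its mean plus a constant. By Chebyshev's inequality, $Y_\nu>0$ infinitely often, almost surely.

When $Y_\nu>0$, every subinterval $V$ of length at least $\ell$ of the stretch labelled $\pm$ satisfies
$$\pm S_V(f)\ge(\ell/u-4)\sqrt u\sim\sqrt{\epsilon'n/3}.$$
Lemma 2.8 with $a=\sqrt{\epsilon'}/2$ gives $\limsup_nP^*(|G_n^*(1/2)|\ge ra/2)\ge(c/r)^r$ for every $r$. This excludes a normal limit. □

*Proof of Corollary 2.3.* The almost sure criterion follows from Theorems 2.1(b) and 2.2(b).

The necessity of $np_n\to\infty$ for convergence in probability was shown at the start of the proof of Theorem 2.2(b). Conversely, if $np_n\to\infty$, every subsequence has a further subsequence with $n_jp_{n_j}\ge j$. Redefining $p_n=n^{-1/2}$ elsewhere yields (A3), and hence almost sure convergence along $n_j$.

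Clearly $m_\nu/\log\nu\to\infty$ implies (A3). For nondecreasing $m_\nu$, (A3) forces $\nu e^{-\epsilon m_\nu}\to0$ for all $\epsilon>0$, which gives the converse.

For the last assertion we use $\sup H_k\le C_\alpha c_k^\alpha$ for $\alpha<1/2$. An estimate of this kind is due to Demichev [5]; here is a short proof. For tents $\psi,\psi'$ of widths $h,h'$, Lemma 5.1 gives
$$|\operatorname{Cov}(\psi(U_0),\psi'(U_k))|\le c_k/(hh').$$
If $hh'<\sqrt{c_k}$, this covariance is at least $-\sqrt{c_k}$. In that case, widening $\psi$ about its center to width $\sqrt{c_k}/h'$ shows that $E\psi(U_0)\psi'(U_k)\le2\sqrt{c_k}$. So the covariance always has modulus at most $2\sqrt{c_k}$. Expanding $f_{K,s}$ and $f_{K,t}$ into tents gives $H_k\le CK^2\sqrt{c_k}+C2^{-K}$ for all $K\ge1$, and the estimate follows.

By Hölder's inequality on dyadic ranges, (5) implies that $\sum_{k\ge m}c_k^\alpha$ decays polynomially for $\alpha<1/2$ close to $1/2$. This gives both (A1) and (A2). □

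*Proof of Theorem 3.1.* Apply (19) and (20) with $\ell=n$. By (22), $G_n$ is asymptotically equicontinuous, and Lemma 5.2 identifies its limit.

By Egorov's theorem, outside an event of arbitrarily small probability, $\hat p_n$ eventually lies between deterministic bounds satisfying Theorem 2.1(b). So $G_n^*\xrightarrow{\rm d}G$ almost surely. The law of $\|G\|_\infty$ is continuous by Lemma 5.4, and Pólya's theorem finishes the proof. □

## 5. Appendix

The following known results were used above.

**Lemma 5.1** ([11]; see also [2]). *Let $Y=(Y_1,\dots,Y_m)$ be associated, and let $\varphi_i,\varphi'_i$ be bounded and nondecreasing. Suppose that $|A(y)-A(z)|\le\sum_i|\varphi_i(y_i)-\varphi_i(z_i)|$, and that $A'$ satisfies the same condition with the $\varphi_i'$. Then*
$$|\operatorname{Cov}(A(Y),A'(Y))|\le\sum_{i,j}\operatorname{Cov}(\varphi_i(Y_i),\varphi'_j(Y_j)).$$

We combine this with Hoeffding's identity $\operatorname{Cov}(\varphi(U_0),\varphi'(U_k))=\iint H_k\,d\varphi\,d\varphi'$.

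**Lemma 5.2** ([3, 12]). *Let $\{Y_i\}$ be a strictly stationary sequence of bounded centered random vectors whose coordinates form an associated family with summable covariances. Then $\ell^{-1/2}\sum_{i\le\ell x}Y_i$, $0\le x\le1$, converges weakly to a Brownian motion with covariance matrix $\sum_{k\in\mathbb Z}EY_0Y_k^{\mathsf T}$.*

**Lemma 5.3** ([19, Sections 2.2 and 2.3]). *Let $\xi_k$ be independent centered vectors in $\mathbb R^d$. If $\|\xi_k\|_\infty\le B$ and every coordinate of $\sum\xi_k$ has variance at most $s^2$, then*
$$E\Big\|\sum\xi_k\Big\|_\infty\le C\big(s\sqrt{\log2d}+B\log2d\big).$$
*Without these assumptions,*
$$E\Big\|\sum\xi_k\Big\|_\infty\le C\sqrt{\log2d}\,\Big(\sum E\|\xi_k\|_\infty^2\Big)^{1/2}.$$

**Lemma 5.4** ([8, 18]). *Let $G$ be a nonzero centered Gaussian process with continuous paths on $[0,1]$. Then $\|G\|_\infty$ has a continuous distribution function, and $P(\|G\|_\infty\ge x)\le Ce^{-cx^2}$.*

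## References

[1] P. Bühlmann, *Blockwise bootstrapped empirical process for stationary sequences*, Ann. Statist. **22** (1994), 995–1012.

[2] A. Bulinski and A. Shashkin, *Limit Theorems for Associated Random Fields and Related Systems*, World Scientific, 2007.

[3] R. M. Burton, A. R. Dabrowski, and H. Dehling, *An invariance principle for weakly associated random vectors*, Stochastic Process. Appl. **23** (1986), 301–306.

[4] G. Calhoun, *Block bootstrap consistency under weak assumptions*, Econometric Theory **34** (2018), 1383–1406.

[5] V. P. Demichev, *An optimal estimate for the covariance of indicator functions of associated random variables*, Theory Probab. Appl. **58** (2014), 675–683.

[6] V. P. Demichev, *On the invariance principle for empirical processes of associated sequences*, arXiv:1509.07602.

[7] E. Hwang, *Weak convergence for stationary bootstrap empirical processes of associated sequences*, J. Korean Math. Soc. **58** (2021), 237–264.

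[8] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[9] S. Louhichi, *Weak convergence for empirical processes of associated sequences*, Ann. Inst. H. Poincaré Probab. Statist. **36** (2000), 547–567.

[10] U. V. Naik-Nimbalkar and M. B. Rajarshi, *Validity of blockwise bootstrap for empirical processes with stationary observations*, Ann. Statist. **22** (1994), 980–994.

[11] C. M. Newman, *Asymptotic independence and limit theorems for positively and negatively dependent random variables*, in Inequalities in Statistics and Probability, IMS Lecture Notes Monogr. Ser. **5** (1984), 127–140.

[12] C. M. Newman and A. L. Wright, *An invariance principle for certain dependent sequences*, Ann. Probab. **9** (1981), 671–675.

[13] M. Peligrad, *On the blockwise bootstrap for empirical processes for stationary sequences*, Ann. Probab. **26** (1998), 877–901.

[14] D. N. Politis and J. P. Romano, *The stationary bootstrap*, J. Amer. Statist. Assoc. **89** (1994), 1303–1313.

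[15] D. N. Politis and J. P. Romano, *Limit theorems for weakly dependent Hilbert space valued random variables with applications to the stationary bootstrap*, Statist. Sinica **4** (1994), 461–476.

[16] Q. M. Shao and H. Yu, *Weak convergence for weighted empirical processes of dependent sequences*, Ann. Probab. **24** (1996), 2098–2127.

[17] C. Stein, *Approximate Computation of Expectations*, IMS Lecture Notes Monogr. Ser. **7**, 1986.

[18] B. S. Tsirelson, *The density of the distribution of the maximum of a Gaussian process*, Theory Probab. Appl. **20** (1975), 847–856.

[19] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

[20] H. Yu, *A Glivenko–Cantelli lemma and weak convergence for empirical processes of associated sequences*, Probab. Theory Related Fields **95** (1993), 357–370.
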